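\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SIM}{\mathbf{SIM}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\bE}{\bar{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Matrix Gains and False Locks in Equivariant Observers\\ for Inertial Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant observers for position-aided inertial navigation converge from almost every initial condition, but they correct attitude through a scalar gain and can be very slow in heading.
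This paper asks which corrections give heading its own gain without losing the guarantee, assuming exact measurements.
When any constant symmetric positive definite matrix is placed \emph{inside} the cross product that forms the correction, the attitude error obeys a linear quaternion equation.
The observer is then almost-globally convergent and locally exponentially stable whenever the inertial-frame specific acceleration is bounded, uniformly continuous and persistently exciting.
A least-squares version can be tuned to any prescribed rate on a given such trajectory.
The main result is a converse.
Consider any real-analytic correction, built from the same two vectors, that locally aligns them, has gain about the reference direction, and is locally stabilising on all periodic persistently exciting trajectories.
Either it is of the quaternion-linear type, or on one of these trajectories the observer has an exponentially stable wrong solution.
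In particular, this failure occurs for every constant non-scalar symmetric positive definite gain placed in the customary position \emph{outside} the cross product.
\end{abstract}

\section{Introduction}

An Inertial Navigation System (INS) aided only by GNSS position learns its attitude from a single vector, the specific acceleration.
This vector is usually dominated by gravity.
Roll and pitch are therefore strongly excited, while heading is revealed only by the much smaller horizontal accelerations.
The obvious response is to correct heading with a larger gain than roll and pitch.

Most nonlinear attitude observers descend from the complementary filter of \citet{mahony2008}, whose correction is a sum of cross products with scalar gains.
\citet{trumpf2012} analysed this filter for time-varying reference vectors.
\citet{jensen2011} multiplied the correction by a positive definite matrix and showed that almost-global stability is retained when the reference vectors are constant.
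The invariant extended Kalman filter \citep{barrau2017} likewise applies a matrix to its innovation, and has local guarantees.
\citet{berkane2016} solved the error dynamics of complementary filters in closed form.
A single time-varying vector was treated by \citet{batista2012} through a linear observer in $\R^9$, and by \citet{yi2022} through a dynamic extension that retains past measurements.
For INS, embedding the state in a larger group yields almost-global stability under stricter observability conditions \citep{berkane2026}.
Using the architecture of \citet{vangoor2021}, \citet{vangoor2023} obtained an almost-globally stable INS observer that needs only GNSS position and persistence of excitation.
This design was extended to further sensors by \citet{vangoor2025} and to SLAM by \citet{saha2026}.
The attitude gains in these three works are scalars, and both \citet{vangoor2023} and \citet{saha2026} report slow convergence in yaw.

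This paper studies what can replace the scalar gain in the observer of \citet{vangoor2023}.
Their correction is $c\,\hat{x}\times x$, where $x$ is a filtered specific acceleration and $\hat{x}$ is its estimate.
Two natural generalisations, with symmetric positive definite matrices $M$ and $K$, are
\[
    (\hat{x}-x)\times Mx \qquad\text{and}\qquad K(\hat{x}\times x).
\]
Both are locally stabilising.
Theorem~\ref{thm:observer} shows that the first is almost-globally convergent for every $M$, under the conditions on the specific acceleration given in the abstract.
Corollary~\ref{cor:outside} shows that the second, for every non-scalar $K$, has a \emph{false lock}: an exponentially stable wrong solution on some periodic, persistently exciting trajectory.
The corollary is an instance of Theorem~\ref{thm:rigid}, which concerns all real-analytic functions of $(\hat{x},x)$ that are locally aligning, locally stabilising, and have gain about $x$.
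Among these, the corrections without false locks are exactly those that multiply $\hat{x}-x$ by a quaternion depending on $x$.
No classification of this kind appears to be known.
A worked example shows what is at stake: in a gentle turn, a matrix gain reduces a time constant of over half an hour to nine seconds.

Several ingredients are borrowed.
The fact that a vector measurement is a linear constraint on a quaternion underlies the filter of \citet{choukroun2006}.
A related weighting of reference vectors appears in the scalar-measurement filter of \citet{melis2026}.
The adaptive gain is a regularised least-squares gain with forgetting \citep{ioannou1996}, and the converse uses a dissipative geometric phase in the sense of \citet{kepler1991}.

Noise and biases are not considered.
The converse concerns static corrections, so it does not cover gains generated by a Riccati equation.
The trajectories that produce false locks are specially constructed, and no bound is given on their period or on the size of the false lock's basin.

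\section{Preliminaries}

For $w\in\R^3$, the matrix $w^\times$ is defined by $w^\times z=w\times z$, and $w^\perp$ is the orthogonal complement of $w$.
A signal $y(t)\in\R^3$ is \emph{persistently exciting} with constants $\mu,T>0$ if
\begin{align}
    \int_t^{t+T}|u\times y(\tau)|^2\,\td\tau\ge\mu
    \label{eq:pe}
\end{align}
for every $t\ge0$ and every unit vector $u$.
For $x\neq0$, write $n=x/|x|$ and
\[
    Q_x(\psi):=\exp(\psi n^\times),\qquad
    C_x:=\{Q_x(\psi)\mid\psi\in\R\}=\{Q\in\SO(3)\mid Qx=x\}.
\]

\subsection{Unnormalised Quaternions}

Write $q=q_0+\varepsilon\in\Hq=\R\oplus\R^3$ and $\im q=\varepsilon$.
Vectors multiply as $yz=-y\cdot z+y\times z$, so that
\begin{align}
    qx-xq=2\,\varepsilon\times x,\qquad x\in\R^3.
    \label{eq:commutator}
\end{align}
Any $q\ne0$ \emph{represents} the rotation $Q:z\mapsto qzq^{-1}$, and $Q=I_3$ exactly when $\varepsilon=0$.
If $\dot q=\frac12kq$ with $k\in\Hq$, then $\dot Q=(\im k)^\times Q$.
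The real part of $k$ only changes the length of $q$.

\section{Problem Description}

The attitude $R\in\SO(3)$, velocity $v$ and position $p$ of the vehicle satisfy
\begin{align}
    \dot R=R\Omega^\times,\qquad \dot v=Ra+g,\qquad \dot p=v,
    \label{eq:system}
\end{align}
where $g=|g|\eb_3\ne0$ is gravity.
The continuous inputs $\Omega,a$ and the position $p$ are measured.

\subsection{Lie Group Observer Architecture}

The observer of \citet{vangoor2023} consists of an estimate in $\SE_2(3)$ and an auxiliary state in $\SIM_2(3)$, of which only the translation $V_Z=(v_Z\;p_Z)$ varies.
Put $x:=p-p_Z$ and $\hat x:=\hat p-p_Z$.
For gains $l_p,l_v>0$, its equations are
\begin{align}
\begin{aligned}
    \dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R,\\
    \dot{\hat v}&=\hat Ra+g+l_v(p-\hat p)+\Omega_\Delta^\times(\hat v-v_Z),
    &\qquad \dot v_Z&=g+l_vx,\\
    \dot{\hat p}&=\hat v+l_p(p-\hat p)+\Omega_\Delta^\times\hat x,
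    & \dot p_Z&=v_Z+l_px.
\end{aligned}
\label{eq:observer}
\end{align}
We keep these equations and treat the attitude correction $\Omega_\Delta$ as the unknown.
The synchronous error $\bE=(R_{\bE},V_{\bE})\in\SE_2(3)$, with $V_{\bE}=(v_{\bE}\;p_{\bE})$, is given by
\[
    R_{\bE}=R\hat R^\top,\qquad
    v_{\bE}=v-v_Z-R_{\bE}(\hat v-v_Z),\qquad
    p_{\bE}=x-R_{\bE}\hat x.
\]
It is convenient to work with $Q:=R_{\bE}^\top$.
For any choice of $\Omega_\Delta$, differentiation gives
\begin{gather}
    \ddot x+l_p\dot x+l_vx=Ra,
    \label{eq:filter}\\
    \dot p_{\bE}=v_{\bE}-l_pp_{\bE},\qquad
    \dot v_{\bE}=-l_vp_{\bE},\qquad
    \dot Q=\Omega_\Delta^\times Q,\qquad
    \hat x=Q(x-p_{\bE}).
    \label{eq:error}
\end{gather}
Let $-\sigma<0$ be the largest real part of a root of $s^2+l_ps+l_v$.
Then $V_{\bE}$ decays exponentially at every rate below $\sigma$.
Neither $x$ nor $V_{\bE}$ is affected by $\Omega_\Delta$.

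\section{Observer Design}

The choice $M=cI_3$ in the next theorem is the correction of \citet{vangoor2023}.
Their restriction $l_v<l_p^2/4$ is not needed.

\begin{theorem}\label{thm:observer}
Suppose that $Ra$ is bounded, uniformly continuous and persistently exciting.
Consider the observer \eqref{eq:observer} with any $l_p,l_v>0$, any $V_Z(0)$, and
\begin{align}
    \Omega_\Delta=(\hat p-p)\times M(p-p_Z),
    \label{eq:inside}
\end{align}
where either
\begin{itemize}
\item[(a)] $M$ is a constant symmetric positive definite matrix, or
\item[(b)] $M=\frac12G^{-1}$, with $\dot G=\lambda(\delta I_3-G)+xx^\top$, $G(0)=\delta I_3$, and any $\lambda,\delta>0$.
\end{itemize}
Then
\begin{enumerate}
\item The signals $x$ and $\dot x$ are bounded, and $x$ is persistently exciting.
\item The identity is a locally exponentially stable equilibrium of $\bE$.
For each $V_{\bE}(0)$, the estimation errors converge exponentially to zero unless $Q(0)$ lies on a certain embedded projective plane in $\SO(3)$.
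The exceptional initial estimates have measure zero.
\item In case (b), this convergence holds at every rate
\begin{align}
    \rho<\min\Big\{\sigma,\ \frac{\lambda\mu}{2\mu+4\delta e^{\lambda T}}\Big\},
    \label{eq:rate}
\end{align}
where $\mu,T$ are excitation constants of $x$.
\end{enumerate}
\end{theorem}

Given the trajectory and $V_Z(0)$, any rate $\rho$ is thus attainable.
One chooses $l_p,l_v$ with $\sigma>\rho$, then $\lambda>2\rho$, and finally $\delta$ small.

\begin{proof}
The supporting lemmas are collected in the appendix.

\underline{Proof of item 1}):
Apply Lemma~\ref{lem:pe} to \eqref{eq:filter}.

\underline{Proof of item 2}):
The correction is $\im(m(\hat x-x))$ with $m=-Mx$.
By Lemma~\ref{lem:lift}, it suffices to prove uniform exponential stability of the linear system
\begin{align}
    \dot\varepsilon=-Mx\times(\varepsilon\times x)=-(x^\top Mx)\varepsilon+xx^\top M\varepsilon.
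    \label{eq:linear}
\end{align}
Indeed, $v-v_Z=\dot x+l_px$ and $x$ are bounded, so $\hat v-v$ and $\hat p-p$ decay as fast as $Q-I_3$ and $V_{\bE}$.

In case (a), put $\zeta=M^{1/2}\varepsilon$ and $y=M^{1/2}x$.
Then $y$ is persistently exciting, with constants $\mu',T$ say, and is bounded by some $\bar y$.
One has
\begin{align}
    \dot\zeta=y\times(y\times\zeta),\qquad \ddt|\zeta|^2=-2|y\times\zeta|^2.
    \label{eq:whitened}
\end{align}
Let $D=\int_t^{t+T}|y\times\zeta|^2\,\td\tau$.
On $[t,t+T]$ we have $|\zeta(\tau)-\zeta(t)|\le\bar y\sqrt{TD}$.
The triangle inequality in $L^2$ then gives $\sqrt{\mu'}\,|\zeta(t)|\le(1+\bar y^2T)\sqrt D$, and so
\[
    |\zeta(t+T)|^2\le\Big(1-\frac{2\mu'}{(1+\bar y^2T)^2}\Big)|\zeta(t)|^2.
\]

In case (b), $G(t)=\delta I_3+\int_0^te^{-\lambda(t-\tau)}xx^\top\td\tau$ is bounded, with eigenvalues $\nu_1\ge\nu_2\ge\nu_3\ge\delta$.
Let $P=G^{-1}$ and consider the Lyapunov function $\mathcal L=\det(G)\,\varepsilon^\top P\varepsilon$, which is uniformly comparable to $|\varepsilon|^2$.
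Since $\dot P=\lambda P-\lambda\delta P^2-Pxx^\top P$,
\begin{align*}
    \ddt\,\varepsilon^\top P\varepsilon&=(\lambda-x^\top Px)\,\varepsilon^\top P\varepsilon-\lambda\delta|P\varepsilon|^2,\\
    \ddt\log\det G&=\lambda\delta\tr P-3\lambda+x^\top Px.
\end{align*}
The terms in $x$ cancel in $\dot{\mathcal L}$.
In an eigenbasis of $G$,
\[
    \dot{\mathcal L}
    =-\lambda\det(G)\sum_i\Big(2-\sum_{k\ne i}\frac{\delta}{\nu_k}\Big)\frac{\varepsilon_i^2}{\nu_i}
    \le-\lambda\Big(1-\frac{\delta}{\nu_2}\Big)\mathcal L.
\]
By \eqref{eq:pe}, the two smaller eigenvalues of $\int_{t-T}^txx^\top\td\tau$ sum to at least $\mu$.
Hence $\nu_2\ge\delta+\mu e^{-\lambda T}/2$ for $t\ge T$, and \eqref{eq:linear} is uniformly exponentially stable with rate $\lambda\mu/(2\mu+4\delta e^{\lambda T})$.

\underline{Proof of item 3}):
Use the rate just found in Lemma~\ref{lem:lift}.
\end{proof}

\section{Classification of Correction Terms}

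A \emph{correction law} is a smooth map $\kappa:\R^3\times\R^3\to\R^3$ with $\kappa(x,x)=0$, applied as $\Omega_\Delta=\kappa(\hat x,x)$.
For $x\ne0$, let $L_x:x^\perp\to\R^3$ be the restriction to $x^\perp$ of its derivative in $\hat x$ at $\hat x=x$.
\begin{itemize}
\item The law is \emph{aligning} if $z\mapsto(L_xz)\times x$ is Hurwitz on $x^\perp$ for every $x\ne0$.
That is, small tilt errors decay when $x$ is constant.
\item The law has \emph{axial gain} if $x\cdot L_xz\ne0$ for some $x\ne0$ and $z\in x^\perp$.
That is, it sometimes turns the estimate about $x$ at first order.
The scalar law $c\,\hat x\times x$ has no axial gain.
\end{itemize}

A \emph{closed trajectory} is a smooth periodic solution $(R,v,p,\Omega,a)$ of \eqref{eq:system} for which $Ra$ is persistently exciting.
Along it $V_Z$ has a unique periodic solution, and $x(t)$ will denote the corresponding signal.
Every periodic solution of the observer has this $V_Z$, has $V_{\bE}=0$, and satisfies
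\begin{align}
    \dot Q=\kappa(Qx,x)^\times Q.
    \label{eq:reduced}
\end{align}
Because \eqref{eq:filter}--\eqref{eq:error} is a cascade, its Floquet multipliers are those of \eqref{eq:reduced} together with stable ones.
The law is \emph{locally stabilising} if, on every closed trajectory, all multipliers of $Q\equiv I_3$ lie inside the unit circle.
A \emph{false lock} is a periodic solution with $Q\ne I_3$ whose multipliers all lie inside the unit circle.
It attracts an open set of initial states of the full observer \eqref{eq:observer}.

\begin{theorem}\label{thm:rigid}
Fix $l_p,l_v>0$.
Let $\kappa$ be an aligning, locally stabilising correction law with axial gain.
\begin{enumerate}
\item If no closed trajectory has a false lock, then for each $x\ne0$ there is a unique $m(x)\in\Hq$ such that
\begin{align}
    \kappa(\hat x,x)=\im\big(m(x)(\hat x-x)\big)
    \label{eq:qlinear}
\end{align}
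for all $\hat x$ near $x$ on the sphere $|\hat x|=|x|$.
If $\kappa$ is real analytic, then \eqref{eq:qlinear} holds on the whole sphere.
\item Conversely, if \eqref{eq:qlinear} holds whenever $|\hat x|=|x|\ne0$, then no closed trajectory has a false lock.
\end{enumerate}
\end{theorem}

The proof holds $x$ at a sequence of constant values, and uses the following objects.
Let $\varphi_x^t$ be the flow of \eqref{eq:reduced} for constant $x\ne0$.
Near $C_x$ it converges to a smooth projection
\[
    \pi_x(Q)=Q_x(\theta_x(Q))
\]
onto $C_x$ (Lemma~\ref{lem:projection}).
Since $\kappa$ is aligning, $L_x(x^\perp)$ is a plane that does not contain $x$.
Write its normal as $j(x)=n+b(x)$ with $b(x)\perp n$.
Axial gain means that $b\not\equiv0$.

Composing the projections at closely spaced points of a path $x(s)$ carries the residual angle $\psi$ according to
\begin{align}
    \psi'=-\sin\psi\;b\cdot n'-(1-\cos\psi)\;b\cdot(n\times n')
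    \label{eq:transport}
\end{align}
in the limit of fine spacing (Lemma~\ref{lem:transport}).
We call this \emph{transport} along the path.
A \emph{word} is a finite composition of maps $\varphi_x^t$, $t\ge0$, and $\pi_x$.
The words that we need are approximated by period maps of closed trajectories (Lemma~\ref{lem:realise}).

The idea is that axial gain allows transport to move a non-zero residual angle to any other non-zero value.
Any word that folds one circle $C_x$ onto another, away from $I_3$, can then be closed up into a strongly attracting cycle.
The absence of such folds forces \eqref{eq:qlinear}.

\begin{proof}
\underline{Proof of item 1}):

\emph{Step 1: $b$ is a gradient.}
Transport around a loop fixes $\psi=0$, with multiplier $\exp(-\oint b\cdot\td n)$.
If the integral is not zero, then the multiplier exceeds one for one orientation of the loop.
Add out-and-back detours to the four points required by Lemma~\ref{lem:realise}; these do not change the transport.
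By Lemmas~\ref{lem:transport} and~\ref{lem:realise}, $Q\equiv I_3$ then has a multiplier outside the unit circle on some closed trajectory, contrary to assumption.

Hence $b\cdot\td n$ is exact on $\R^3\setminus\{0\}$.
It vanishes along rays, so $b=-\nabla\log h(n)$ for a smooth positive function $h$ on $S^2$.

\emph{Step 2: transport is transitive.}
For $\psi\notin2\pi\mathbb Z$, equation \eqref{eq:transport} reads
$(\cot\frac\psi2)'=(b\cdot n')\cot\frac\psi2+b\cdot(n\times n')$.
Therefore
\begin{align}
    \big(h(n)\cot\tfrac\psi2\big)'=-\nabla h\cdot(n\times n').
    \label{eq:translation}
\end{align}
Every path thus adds a constant to the real coordinate $h\cot\frac\psi2$ on $C_x\setminus\{I_3\}$.
For the boundary of a disc in $S^2$, the divergence theorem shows that this constant is $\pm\int\Delta h$ over the disc.

The function $h$ is not constant, because $b\not\equiv0$.
By the maximum principle, $\Delta h\ne0$ at some point.
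Small discs around that point produce all sufficiently small constants of both signs, and repeating them produces all constants.
So any point of $C_x\setminus\{I_3\}$ can be transported to any point of $C_{x'}\setminus\{I_3\}$.
Lemma~\ref{lem:fold} therefore applies with $U=\R^3\setminus\{0\}$.

\emph{Step 3: the error axis evolves linearly.}
Choose a geodesic ball $B$ about $I_3$ with the following properties for all unit vectors $y$.
On $B$, the angle $\theta_y$ is defined, takes values in $(-\pi,\pi)$, and is strictly increasing in the direction $j(y)$ in exponential coordinates.
This is possible by Lemma~\ref{lem:projection} and compactness.
Lemma~\ref{lem:fold} with $t=0$ shows that $\theta_y(\exp w^\times)=0$ in $B$ whenever $w\perp j(y)$.
By monotonicity, these are the only zeros of $\theta_y$ in $B$.

Fix $x\ne0$, and let $Aw:=L_x(w\times x)$, so that $e^{tA}$ is the derivative of $\varphi_x^t$ at $I_3$.
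Take a ball $B'$ about $I_3$ with $\varphi_x^t(B')\subset B$ for $0\le t\le1$.
For $\exp w^\times\in B'$, write $\varphi_x^t(\exp w^\times)=\exp w_t^\times$.
Lemma~\ref{lem:fold} and the description of the zeros of $\theta_y$ give
\[
    j(y)\perp e^{tA}w\quad\Longrightarrow\quad j(y)\perp w_t
\]
for every unit vector $y$.
The map $j/|j|:S^2\to S^2$ is homotopic to the identity, so it is onto.
It follows that $w_t$ is parallel to $e^{tA}w$.

\emph{Step 4: the law is quaternion-linear.}
Take $\hat x\ne x$ near $x$ with $|\hat x|=|x|$, and put $d=\hat x-x$ and $k=\kappa(\hat x,x)$.
The rotations that send $x$ to $\hat x$ are represented by the non-zero elements of the plane
\[
    \Pi=\{q\in\Hq\mid qx=\hat xq\}.
\]
On $\Pi$, identity \eqref{eq:commutator} gives $dq=2\,\varepsilon\times x$.
Hence $q\mapsto dq$ is a bijection from $\Pi$ to $x^\perp$.

Let $q\in\Pi$ represent a rotation in $B'$, and lift the flow by $\dot q=\frac12\kappa q$.
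By Step 3, $\varepsilon(t)$ is parallel to $e^{tA}\varepsilon(0)$.
Differentiating at $t=0$ yields
\[
    \big(\im(kq)-L_x(dq)\big)\times\im q=0.
\]
This polynomial identity holds on an open subset of $\Pi$, and hence on all of $\Pi$.

Since $\hat x\ne x$, the map $\im$ is injective on $\Pi$.
A linear map for which every vector is an eigenvector is scalar.
So there is $k_0\in\R$ with $\im(kq)-L_x(dq)=-k_0\im q$ on $\Pi$.
Setting $m=(k_0+k)d^{-1}$, we obtain $k=\im(md)$ and
\begin{align}
    \im(mz)=L_xz\qquad\text{for all }z\in x^\perp.
    \label{eq:mL}
\end{align}
Multiplication by a non-zero quaternion cannot map a plane into $\R$, so \eqref{eq:mL} has at most one solution $m$.
Thus $m$ depends only on $x$, which proves \eqref{eq:qlinear} near $x$.
Any $m(x)$ satisfying \eqref{eq:qlinear} also satisfies \eqref{eq:mL}, so it is unique.
In the analytic case, the identity extends to the connected sphere.

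\underline{Proof of item 2}):
By \eqref{eq:mL}, $m(x)$ is continuous for $x\ne0$ and bounded by a fixed multiple of $\|L_x\|$.
Set $m(0)=0$.
On a closed trajectory, $m(x(t))$ is then bounded and measurable.
The linearisation of \eqref{eq:reduced} at $I_3$ is $\dot w=\im(m(w\times x))$, and it is exponentially stable by assumption.
Lemma~\ref{lem:lift} with $V_{\bE}=0$ shows that almost every solution of \eqref{eq:reduced} tends to $I_3$.
This excludes a false lock.
\end{proof}

The last two laws in item 1 below have the same linearisation as \eqref{eq:inside} with constant $M$.
Item 2 shows that false locks do not require large accelerations.

\begin{corollary}\label{cor:outside}
Fix $l_p,l_v>0$.
\begin{enumerate}
\item Let $K$ and $M$ be symmetric positive definite matrices that are not multiples of $I_3$.
Each of the laws
\[
    K(\hat x\times x),\qquad
    (\hat x-x)\times M\hat x,\qquad
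    \frac{(\hat x-x)\times Mx}{\sqrt{1+|\hat x-x|^2}}
\]
is locally stabilising and has a false lock on some closed trajectory.
\item Let $0<\alpha<|g|$ and $K=\diag(1,1,k)$ with $k>|g|^2/\alpha^2$.
For all sufficiently small $c>0$, the law $cK(\hat x\times x)$ has a false lock on a closed trajectory with $|\dot v|<\alpha$ at all times.
\end{enumerate}
\end{corollary}

\begin{proof}
\underline{Proof of item 1}):
For the first law, $L_xz=K(z\times x)$.
It is aligning because $x^\times Kx^\times$ is negative definite on $x^\perp$.
It has axial gain because some $x$ is not an eigenvector of $K$.
Its linearisation $\dot w=Kx^\times x^\times w$ satisfies $\ddt w^\top K^{-1}w=-2|x\times w|^2$.
If this vanishes over a whole period, then $w$ is constant and parallel to the persistently exciting signal $x$, so $w=0$.
The law is therefore locally stabilising.

Suppose it has no false lock, so that \eqref{eq:mL} holds.
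Then $z^\top K(z\times x)$ equals the real part of $m(x)$ for every unit vector $z\perp x$.
Replacing $z$ by $z\times n$ reverses the sign of this expression, so it is zero.
As $x$ is arbitrary, $z^\top Kz'=0$ for all orthogonal pairs $z,z'$.
This makes $K$ scalar, a contradiction.

For the other two laws, $L_xz=z\times Mx$ and $(L_xz)\times x=-(x^\top Mx)z$.
They are aligning and have axial gain.
They are locally stabilising because their linearisation is \eqref{eq:linear}.
Here \eqref{eq:mL} forces $m(x)=-Mx$, so \eqref{eq:qlinear} would require them to equal $d\times Mx$, where $d=\hat x-x$.
The directions of $d$ fill an open set.
The second law thus fails \eqref{eq:qlinear} because $d\times Md\not\equiv0$, and the third fails it because of its denominator.

\underline{Proof of item 2}):
First take $c=1$.
Choose $\alpha'$ with $|g|/\sqrt k<\alpha'<\alpha$, and let $U$ be the open ball of radius $\alpha'/l_v$ about $\bar x=-g/l_v$.
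Here $j=K^{-1}n/(n^\top K^{-1}n)$, so $b=-\nabla\log h$ with $h=(n^\top K^{-1}n)^{-1/2}$.
This function is analytic and non-constant on $S^2$, so it is not harmonic on any open set.
By \eqref{eq:translation}, transport within $U$ is transitive, as in Step 2 above.

The points $y_\pm=\bar x\pm|g|\eb_1/(l_v\sqrt k)$ lie in $U$ and satisfy $y_+^\top K^{-1}y_-=0$.
Write $y=y_+$, and suppose that no closed trajectory with $x(t)\in U$ has a false lock.
By Lemma~\ref{lem:fold} with $t=0$, $\theta_y(\exp w^\times)=0$ for all small $w$ in an open sector of $j(y)^\perp$ around $y_-$.
These rotations form an open piece of the surface $\theta_y=0$, which is invariant under $\varphi_y^t$.
The flow is therefore tangent to $\{j(y)\cdot\varepsilon=0\}$ there, that is,
\[
    j(y)\cdot(q_0\kappa+\kappa\times\varepsilon)=0.
\]
Both $\kappa$ and $\varepsilon$ lie in $j(y)^\perp$, so they are parallel.
Letting $w\to0$ along rays shows that $A=Ky^\times y^\times$ has a whole sector of eigenvectors in its range $j(y)^\perp$.
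So $A$ is scalar on that plane.
Since $A\eb_2=-|y|^2\eb_2$ and $Ay=0$, this requires $\tr A=-2|y|^2$.
However, $\tr A=-2|y|^2-(k-1)(y\cdot\eb_1)^2$, a contradiction.

So there is a false lock for some periodic $x(t)\in U$.
For the gain $cK$, the signal $x(ct)$ gives the same period map and has the same mean.
It comes from a closed trajectory, as in the proof of Lemma~\ref{lem:realise}, with
\[
    \dot v=c^2\ddot x+c\,l_p\dot x+l_v(x-\bar x),
\]
where the right side is evaluated at $ct$.
Its norm is below $\alpha$ for small $c$.
\end{proof}

\section{Example}

The benefit of \eqref{eq:inside} can be computed exactly for a steady turn,
\[
    Ra=-g+\alpha(\cos\omega t,\ \sin\omega t,\ 0)^\top,\qquad\alpha,\omega>0.
\]
Let $V_Z$ be at its periodic solution, let $V_{\bE}=0$, and take $M=\diag(c_h,c_h,c_v)$.
Put $N=|l_v-\omega^2+\mathrm il_p\omega|$.
The vector $y=M^{1/2}x$ has constant squared length $\gamma$ and rotates on a vertical cone of half-angle $\beta$, where
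\[
    \gamma\cos^2\beta=c_v|g|^2/l_v^2,\qquad\gamma\sin^2\beta=c_h\alpha^2/N^2.
\]
In the frame rotating with $y$, system \eqref{eq:whitened} has the constant matrix $-\omega\eb_3^\times-\gamma I_3+yy^\top$.
Its eigenvalues are $z-\gamma$, where
\[
    z(z^2+\omega^2)-\gamma(z^2+\omega^2\cos^2\beta)=0.
\]
The left side changes sign on $(0,\gamma)$.
A root in this interval gives a mode with decay rate
\[
    \gamma-z=\frac{z\,\omega^2\sin^2\beta}{z^2+\omega^2\cos^2\beta}\le\frac\omega2\tan^2\beta.
\]

Suppose $l_p^2\ge2l_v$, which includes all gains allowed by \citet{vangoor2023}.
Then $N\ge l_v$, and a scalar gain has $\tan\beta\le\alpha/|g|$.
Whatever its value, the slowest rate is at most $\omega\alpha^2/(2|g|^2)$.
With a matrix gain, $\gamma$ and $\beta$ can be chosen freely.
Taking $\gamma=\sqrt3\,\omega$ and $\cos\beta=1/3$ turns the cubic into $(z-\omega/\sqrt3)^3$.
All three eigenvalues then equal $-2\omega/\sqrt3$, for any $\alpha$.

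A vehicle driving at $10$~m/s around a circle of radius $100$~m has $\alpha=1$~m/s$^2$ and $\omega=0.1$~rad/s.
With $|g|=9.81$~m/s$^2$, every constant scalar gain leaves a time constant of more than $32$ minutes.
The matrix gain gives $8.7$~s.

\section{Conclusion}

The equivariant INS observer can have a separate heading gain and still converge almost globally, provided that the gain enters the correction in the right place.
Inside the cross product, a constant or least-squares matrix leaves the quaternion error dynamics linear.
Outside it, every constant non-scalar symmetric positive definite matrix creates a false lock on some closed trajectory.
For analytic, aligning and locally stabilising laws with axial gain, quaternion-linearity is both necessary and sufficient to exclude false locks.
Whether a similar constraint applies to Riccati gains is left open.

\appendix
\section*{Appendix}
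\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{lemma}\label{lem:pe}
Let $f$ be bounded, uniformly continuous and persistently exciting, and let $\ddot x+l_p\dot x+l_vx=f$ with $l_p,l_v>0$.
Then $x$ and $\dot x$ are bounded, and $x$ is persistently exciting.
\end{lemma}

\begin{proof}
Boundedness follows from stability of the filter.
If $x$ is not persistently exciting, there are times $t_k$ and unit vectors $u_k$ with $\int_{t_k}^{t_k+k}|u_k\times x|^2\td\tau<1/k$.
By the Arzel\`a--Ascoli theorem, along a subsequence $u_k\to u$, and the shifts $x(t_k+\cdot)$ and $f(t_k+\cdot)$ converge locally uniformly to some $x_\infty$ and $f_\infty$.
The limits satisfy the same equation in the sense of distributions, and $u\times x_\infty\equiv0$.
Hence $u\times f_\infty\equiv0$.
But $f_\infty$ inherits \eqref{eq:pe} from $f$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $x(t)$ and $m(t)\in\Hq$ be bounded measurable signals that do not depend on $\bE$, and let $\Omega_\Delta=\im(m(\hat x-x))$ in \eqref{eq:error}.
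Suppose that $\dot\varepsilon=\im(m(\varepsilon\times x))$ is uniformly exponentially stable with rate $r$, and let $0<\rho<\min\{r,\sigma\}$.
Then the identity is locally exponentially stable for $\bE$.
For each $V_{\bE}(0)$, one has $Q\to I_3$ at rate $\rho$ unless $Q(0)$ lies on an embedded projective plane.
The exceptional set has measure zero in $\SE_2(3)$.
\end{lemma}

\begin{proof}
The rotation $Q$ is represented by a solution of $\dot q=\frac12m(\hat x-x)q$.
Since $\hat xq=q(x-p_{\bE})$, identity \eqref{eq:commutator} turns this into the linear equation
\begin{align}
    \dot q=m(\varepsilon\times x)-\tfrac12\,m\,q\,p_{\bE}.
    \label{eq:lift}
\end{align}
Without the last term, $\varepsilon$ decays at rate $r$ and $\dot q_0$ is bounded by a multiple of $|\varepsilon|$.
The transition matrix is then uniformly bounded.
The coefficient of the last term is integrable, so by Gronwall's inequality the transition matrix of \eqref{eq:lift} is also bounded.

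Take $|q(t_0)|=1$ and put $E_0=|\varepsilon(t_0)|+|V_{\bE}(t_0)|$.
Variation of constants for $\varepsilon$, followed by integration of $\dot q_0$, gives
\begin{align}
    |\varepsilon(t)|\le CE_0e^{-\rho(t-t_0)},\qquad|q_0(t)-q_0(t_0)|\le CE_0.
    \label{eq:estimates}
\end{align}
Here $C$ is independent of $t_0$ and uniform for bounded $V_{\bE}(t_0)$.
For small $E_0$ we have $|q_0|\ge1/2$ throughout, which proves local exponential stability.

Now fix any $V_{\bE}(0)$.
The derivative $\dot q_0$ decays exponentially, so $q_0(t)$ has a limit $\ell(q(0))$, and $\ell$ is linear.
For large $t_0$, the solution with $q(t_0)=1$ has small $E_0$, and hence a non-zero limit by \eqref{eq:estimates}.
The flow from $0$ to $t_0$ is invertible, so $\ell\ne0$.
Whenever $\ell(q(0))\ne0$, the ratio $\varepsilon/q_0$ tends to zero at rate $\rho$.
The hyperplane $\ker\ell$ represents a projective plane in $\SO(3)$.
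Finally, $\ell$ depends continuously on $V_{\bE}(0)$, and Fubini's theorem gives the last claim.
\end{proof}

In the remaining lemmas, $\kappa$ is an aligning correction law.

\begin{lemma}\label{lem:projection}
On an open neighbourhood of $\{(x,Q)\mid x\ne0,\ Q\in C_x\}$, the flow $\varphi_x^t(Q)$ converges as $t\to\infty$ to a smooth map $\pi_x(Q)=Q_x(\theta_x(Q))$.
The convergence is locally uniform, together with all derivatives in $(x,Q)$.
For $Q\in C_x$, one has $\pi_x(Q)=Q$ and
\[
    \mathrm D\theta_x(Q)[w^\times Q]=j(x)\cdot w.
\]
\end{lemma}

\begin{proof}
The vector $\hat x=Qx$ obeys the autonomous equation $\dot{\hat x}=\kappa(\hat x,x)\times\hat x$ on the sphere of radius $|x|$.
Its equilibrium $x$ has a Hurwitz linearisation, so the set of $(x,Q)$ for which $\hat x\to x$ is open.
On this set, $\hat x-x$ and all its derivatives in $(x,Q)$ decay exponentially, locally uniformly.
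To see this, use local coordinates centred at $x$ and induct on the order.
Each derivative solves a linear equation whose matrix tends to a Hurwitz matrix, and each forcing term contains the state or a lower derivative as a factor.

Because $\kappa(x,x)=0$, the same decay holds for $\kappa(\hat x,x)$.
Integrating \eqref{eq:reduced} and its variational equations gives the convergence.
Points of $C_x$ are equilibria, so $\pi_x$ fixes them.

The angle $\theta_x$ is constant along the flow, so $\mathrm D\theta_x(Q)[\kappa(Qx,x)^\times Q]=0$.
Differentiating this at $Q\in C_x$ shows that $\mathrm D\theta_x(Q)[w^\times Q]=0$ for $w\in L_x(x^\perp)$.
The value at $w=n$ is one, and these two facts determine the derivative.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $x(s)$, $0\le s\le1$, be a piecewise smooth path in $\R^3\setminus\{0\}$.
Let $0=s_0<\dots<s_k=1$ be a partition that includes its corners.
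As the mesh tends to zero, the restriction of $\pi_{x(s_k)}\circ\dots\circ\pi_{x(s_1)}$ to $C_{x(0)}$ converges in $C^1$ to the time-one map of \eqref{eq:transport}.
\end{lemma}

\begin{proof}
One step of the composition sends $\psi$ to $F(s,\tilde s,\psi)=\theta_{x(\tilde s)}(Q_{x(s)}(\psi))$.
On each smooth piece of the path, $F$ is smooth for $\tilde s$ near $s$, and $F(s,s,\psi)=\psi$.
For fixed $\psi$,
\[
    \partial_sQ_{x(s)}(\psi)=\big(\sin\psi\;n'+(1-\cos\psi)\,n\times n'\big)^\times Q_{x(s)}(\psi).
\]
By Lemma~\ref{lem:projection}, at $\tilde s=s$ the derivative $\partial_{\tilde s}F=-\partial_sF$ equals the right side of \eqref{eq:transport}.
So $F$ and $\partial_\psi F$ form a consistent one-step method for \eqref{eq:transport} and its variational equation.
The local error is quadratic in the step, and the discrete Gronwall inequality gives convergence.
\end{proof}

\begin{lemma}\label{lem:realise}
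Let $y_1,\dots,y_4\ne0$ be the vertices of a tetrahedron with $\bar x=-g/l_v$ in its interior.
Let $W$ be a word, defined near $Q_*$, that contains the factors $\pi_{y_1},\dots,\pi_{y_4}$.
Then, near $Q_*$, $W$ is a $C^1$ limit of period maps of \eqref{eq:reduced} along closed trajectories.
On these trajectories, $x(t)$ stays in the convex hull of the points that occur in $W$.
\end{lemma}

\begin{proof}
Replace each factor $\pi_x$ by $\varphi_x^t$ with $t$ large.
By Lemma~\ref{lem:projection}, the result is $C^1$ close to $W$.
It is the period map for a piecewise constant periodic signal $x(t)$.

The vectors $y_i-\bar x$ span $\R^3$, and a strictly positive combination of them is zero.
The four durations at the $y_i$ can therefore be chosen arbitrarily large and such that $x(t)$ has mean $\bar x$.
Now convolve $x$ with a narrow non-negative mollifier.
This preserves the mean, and the signal still takes the values $y_i$.
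The change in $x$ is bounded and small in $L^1$, so the change in the period map is small in $C^1$.

Put $f=\ddot x+l_p\dot x+l_vx$.
Its mean is $-g$, so $\ddot p=f+g$ has a periodic solution.
With $R\equiv I_3$, $\Omega=0$ and $a=f$, this gives a periodic solution of \eqref{eq:system}.
By uniqueness of the periodic solution of \eqref{eq:filter}, its signal $p-p_Z$ is $x$.

If $u\times f\equiv0$ for a unit vector $u$, the same uniqueness gives $u\times x\equiv0$.
This is impossible because the $y_i$ are not collinear.
By periodicity and compactness of $S^2$, $f$ is persistently exciting.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $U\subset\R^3\setminus\{0\}$ be open and connected, with $\bar x=-g/l_v\in U$.
Suppose that, for all $x,x'\in U$, transport along paths in $U$ can take any point of $C_x\setminus\{I_3\}$ to any point of $C_{x'}\setminus\{I_3\}$.
Suppose also that no closed trajectory with $x(t)$ in the convex hull of $U$ has a false lock.

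Let $x,x_1,y\in U$, $t\ge0$ and $0<|\psi|<\pi$.
Assume that the arc $\varphi_x^t(Q_{x_1}(s\psi))$, $0\le s\le1$, lies in a ball about $I_3$ on which $\theta_y$ is defined with values in $(-\pi,\pi)$.
Then
\[
    j(y)\cdot\mathrm D\varphi_x^t(I_3)\,x_1=0
    \quad\Longrightarrow\quad
    \theta_y\big(\varphi_x^t(Q_{x_1}(\psi))\big)=0.
\]
\end{lemma}

\begin{proof}
Let $\eta(s)=\theta_y(\varphi_x^t(Q_{x_1}(s\psi)))$, and suppose that $\eta(1)\ne0$.
We have $\eta(0)=0$ and
\[
    \eta'(0)=\frac{\psi}{|x_1|}\;j(y)\cdot\mathrm D\varphi_x^t(I_3)\,x_1=0.
\]
The linear functional of $x_1$ that appears here is not zero.
A small change of $x_1$ within $U$ therefore gives $\eta'(0)$ the sign opposite to that of $\eta(1)$.
After this change, $\eta$ has an interior extremum $s_*$ with $\eta(s_*)\ne0$.
So $\pi_y\circ\varphi_x^t$ sends $Q_*=Q_{x_1}(s_*\psi)\ne I_3$ to a point of $C_y\setminus\{I_3\}$, with zero derivative along $C_{x_1}$.

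Choose a path in $U$ from $y$ to $x_1$ whose transport returns this point to $Q_*$.
Insert out-and-back detours to the vertices of a small tetrahedron in $U$ around $\bar x$.
The resulting map of $C_{x_1}$ fixes $Q_*$ with multiplier zero.

Let $H$ be the composition of projections along a fine partition of the path that includes these vertices.
By Lemma~\ref{lem:transport}, the word $W=H\circ\pi_y\circ\varphi_x^t$ has a fixed point near $Q_*$ whose multiplier along $C_{x_1}$ has modulus less than one.
The image of $W$ lies in $C_{x_1}$, so its other two multipliers are zero.
Such a fixed point persists under $C^1$ perturbation.
Lemma~\ref{lem:realise} now gives a closed trajectory with a false lock and with $x(t)$ in the convex hull of $U$, a contradiction.
\end{proof}

\end{document}
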